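# The Square-Root Bottleneck Decides How Deep Unfolding RNNs Generalize over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep unfolding RNNs inherit their architecture from convex sparse recovery, and this structure is expected to help them generalize on long sequences. We determine when it does for the $\ell_1$-$\ell_1$-RNN that uses its previous estimate as side information. Consider $n$ measurements per frame, $h$ hidden units, $s$-sparse codes and $T$ time steps. For incoherent dictionaries, which exist when $n\gtrsim s^2\log h$, we prove a generalization error bound free of both $T$ and the depth. Our main result is that this quadratic number of measurements is necessary up to logarithms. If $h\ge 8n$ and $s\gtrsim\sqrt n\log^2 n$, then *every* dictionary with a small restricted isometry constant makes the network chaotic on suitable noiseless sparse inputs. Learning even one regularization parameter then takes a number of training sequences linear in $T$. This holds at every depth, and also when each frame is solved exactly. For random dictionaries with $n\asymp s\log h$, learning the dictionary takes $nhT$ sequences up to logarithmic factors.

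## 1 INTRODUCTION

Deep unfolding turns the iterations of an optimization method into trainable layers [Gregor and LeCun, 2010]. For sequences of sparse signals, a natural objective penalizes the $\ell_1$ norms of both the code and its change since the previous frame [Charles et al., 2011, Mota et al., 2015]. Unfolding it gives the $\ell_1$-$\ell_1$-RNN [Le et al., 2019] and its extension, reweighted-RNN [Luong et al., 2021].

Joukovsky et al. [2021] asked how this design affects generalization, particularly as the number of time steps grows. Their generalization error bound (GEB) for depth $d$ and $m$ training sequences is of order $\sqrt{dT/m}$, times a factor that is exponential in $dT$ unless the weight norms are small. In the compressive setting studied here, these norms cannot be small (Section 2.2). This leaves open whether the true error grows with $T$, and which property of the sensing problem decides it.

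For single frames, stability of sparse codes gives GEBs [Mehta and Gray, 2013], and unfolded networks admit bounds with mild dependence on depth [Behboodi et al., 2020, Schnoor et al., 2021, Shultzman et al., 2023]. Work on recursive recovery bounds the reconstruction error over time [Mota et al., 2015, Vaswani and Zhan, 2016]. Such bounds do not control sensitivity to the parameters, because two accurate trajectories can still separate. For generic RNNs, sample complexity linear in $T$ is known [Koiran and Sontag, 1998, Fathollah Pour and Ashtiani, 2023]. Those constructions design the weights so that the network extracts bits from a real parameter. Here the recurrent matrix is dictated by a given dictionary, and each step works on a convex problem that is well conditioned on sparse vectors.

Our contributions are the following:

- We prove depth-free GEBs. Up to logarithms, they are of order $\sqrt{nh/m}$ for incoherent dictionaries and $\sqrt{nhT/m}$ under the restricted isometry property (RIP).
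- We prove that the factor $\sqrt T$ is necessary for every redundant RIP dictionary once $s$ exceeds $\sqrt n$ by a polylogarithmic factor. In static compressed sensing, the RIP overcomes the "square-root bottleneck" $s\lesssim\sqrt n$ of coherence arguments. For learning the sequential estimator, no RIP dictionary overcomes it.
- For random dictionaries with $n\asymp s\log h$, we match the upper bound in $n$, $h$, $T$ and $m$ up to logarithms.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. The supplementary material at the end contains the remaining proofs.

## 2 BACKGROUND TO THE RNN MODEL

### 2.1 $\ell_1$-$\ell_1$-RNN

A *dictionary* is a matrix $B\in\mathbb R^{n\times h}$ with unit columns $b_1,\dots,b_h$. It stands for the product of the sensing matrix and the sparsifying dictionary. Given frames $x_1,\dots,x_T\in\mathbb R^n$ and $z_0=0$, the sequential estimator computes

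$$z_t\in\arg\min_z\ \tfrac12\|x_t-Bz\|_2^2+\lambda_1\|z\|_1+\lambda_2\|z-z_{t-1}\|_1. \tag{1}$$

Put $W=I-B^\top B$, a symmetric matrix with zero diagonal. The scalar proximal map $y=\phi(u;v)$ is defined by

$$u-y\in\lambda_1\partial|y|+\lambda_2\partial|y-v|. \tag{2}$$

The network of depth $d$ applies it coordinatewise:

$$z_t^{(0)}=z_{t-1},\qquad z_t^{(l)}=\phi\big(Wz_t^{(l-1)}+B^\top x_t;\ z_{t-1}\big),\qquad z_t=z_t^{(d)}. \tag{3}$$

Its parameter is $\theta=(B,\lambda_1,\lambda_2)$, its *hidden states* are all the $z_t^{(l)}$, and its output is $z_T$. We write $d=\infty$ for (1), with any fixed rule for breaking ties. The solutions of (1) are the fixed points of the layer map in (3).

This is the $\ell_1$-$\ell_1$-RNN with correlation matrix $P=I$ and step parameter $c=1$, the values at which Joukovsky et al. initialize training. It is also a special case of reweighted-RNN, so our lower bounds extend to that model.

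### 2.2 DICTIONARIES

The coherence and the restricted isometry constants of $B$ are

$$\mu=\max_{i,j}|W_{ij}|,\qquad \delta_k=\max_{|S|\le k}\|W_{SS}\|_2 .$$

We repeatedly use that $\|(Wz)_A\|_2\le\delta_k\|z\|_2$ whenever $|A\cup\operatorname{supp}z|\le k$.

By Hoeffding's inequality, normalized sign matrices with $\mu\le1/(4s)$ exist when $n\ge64s^2\log h$. The RIP needs far fewer rows. If the columns are independent and uniform on the sphere and $n\ge Cs\log h$, then $\delta_{5s}\le1/8$ with probability at least $1-2e^{-n/C}$ [Vershynin, 2012, Theorem 5.65]. Throughout, $C$ denotes a sufficiently large absolute constant.

The largest eigenvalue of $B^\top B$ is at least $h/n$. Hence the largest $\ell_1$ norm of a row of $W$ is at least $h/n-1$. For $h>2n$, the bound of Joukovsky et al. for (3) is therefore exponential in $dT$.

## 3 GENERALIZATION ERROR BOUNDS

**Notation:** A training set consists of $m$ labelled sequences drawn independently from a distribution $\mathcal D$. The loss takes values in $[0,1]$ and is $1/\gamma$-Lipschitz in $z_T$ for the Euclidean norm. The true and empirical losses are $L_{\mathcal D}(\theta)$ and $L_S(\theta)$. All results hold for every $d\in\{1,2,\dots,\infty\}$.

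### 3.1 UPPER BOUNDS

**Theorem 3.1** (Depth-free GEBs)**.** *Let $\Theta$ be a set of parameters with $\lambda_1,\lambda_2\in[0,R]$. Suppose that, on the support of $\mathcal D$, all frames satisfy $\|x_t\|_2\le R$ and all hidden states of all networks in $\Theta$ are $s$-sparse. With probability at least $1-\eta$,*

$$\sup_{\theta\in\Theta}|L_{\mathcal D}(\theta)-L_S(\theta)|\le\frac2{\sqrt m}+\sqrt{\frac{(nh+2)\log\big(1+10K^2R\sqrt{sm}/\gamma\big)+\log(2/\eta)}{2m}},$$

*where*

*(a) $K=2\sqrt{2s}$, if $\mu\le1/(4s)$ throughout $\Theta$;*

*(b) $K=\sqrt{2s}\,T(1-\delta)^{-T}$, if $\delta_{4s}\le\delta<1$ throughout $\Theta$.*

*If $B$ is fixed, $nh+2$ can be replaced by $2$.*

Part (a) does not rely on forgetting: the network can keep a coordinate unchanged forever. The sparsity hypothesis can be enforced through the thresholds.

**Proposition 3.2.** *If $\delta_{2s}\le1/2$ and $\lambda_1-\lambda_2\ge R\sqrt{6/s}$, then all hidden states are $s$-sparse on every sequence with $\|x_t\|_2\le R$.*

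### 3.2 LOWER BOUNDS

Fix $\lambda_1,\lambda_2>0$, and put $\lambda=\min(\lambda_1,\lambda_2)$ and $\Lambda=\lambda_1+\lambda_2$.

**Definition 3.3** (Shattering)**.** *A finite set $\Theta$ of networks shatters the sequences $X_1,\dots,X_N$ if there are two vectors $z^+,z^-$ with $\|z^+-z^-\|_2\ge\lambda/100$ such that:*

1. *each network outputs $z^+$ or $z^-$ on each $X_j$, and all $2^N$ patterns occur;*
2. *all frames have norm at most $5\Lambda\sqrt s$, and all hidden states are $s$-sparse.*

The gap between the two outputs depends neither on $T$ nor on the dimensions. The next theorem is our main result.

**Theorem 3.4** (Every RIP dictionary beyond the bottleneck)**.** *Let $q\ge1$ be an integer, and suppose that*

$$h\ge4n^{1+1/q},\qquad s\ge400\,q^2n^{1/2+1/q}.$$

*Let $B$ be any dictionary with $\delta_{5s}\le1/8$. For every $T$, a finite subset of the one-parameter family*

$$\{(B,\lambda_1+\zeta,\lambda_2-\zeta):|\zeta|\le\lambda/100\} \tag{4}$$

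*shatters $\lfloor T/\tau\rfloor$ sequences of length $T$, where $\tau=n^{Cq^2}$. Every frame is a noiseless measurement $Bw$ of a $2s$-sparse vector $w$.*

With $q=\lceil\log_2n\rceil$, it suffices that $h\ge8n$ and $s\ge800\sqrt n\,\lceil\log_2n\rceil^2$. If $h\ge n^{a}$ and $s\ge n^{b}$ for fixed $a>1$ and $b>1/2$, then for large $n$ a constant $q$ works, and $\tau$ is polynomial in $n$. For random dictionaries, $\tau$ is much smaller.

**Theorem 3.5** (Random dictionaries)**.** *Let $h\ge n\ge Cs\log h$ and $s^3\ge Cn^2\log n$. Let the columns of $B$ be independent and uniform on the sphere. With probability at least $1-Cn^{-1/2}$, the following hold for every $T$, with $\tau=C(n/s)^4\log^3n$:*

*(a) the conclusion of Theorem 3.4;*

*(b) a finite set of networks $(B',\lambda_1,\lambda_2)$, all with $\delta_{4s}(B')\le1/7$, shatters at least $\frac{nh}3\lfloor T/\tau\rfloor$ sequences of length $T$.*

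The proofs use the two plateaus of $\phi$. An input frame can make a coordinate keep its value, drop to zero, or be recomputed from the others. Erasing well-chosen coordinates just before a recomputation removes the sign cancellations on which the RIP depends. In this way $k$ coordinates give a gain of order $k/\sqrt n$. We nest this step to obtain an amplifying loop in any redundant RIP dictionary. A cycle with negative gain then turns the loop into a tent map, whose iterates read out the bits of $\zeta$.

### 3.3 EXTENSION TO CLASSIFICATION

Given shattered sequences, let $F(z)$ be the signed distance from $z$ to the hyperplane bisecting $z^+$ and $z^-$. For labels $y=\pm1$, use the ramp loss $\min\{1,(1-yF(z_T)/\gamma)_+\}$ with $\gamma=\lambda/200$.

**Corollary 3.6.** *Suppose that $\Theta$ shatters $N\ge1$ sequences.*

*(a) For some distribution, $\mathbb E\sup_{\Theta}(L_{\mathcal D}-L_S)\ge\frac14\min\{1,\sqrt{N/m}\}$.*

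*(b) If $m\le N/2$, every learning algorithm has expected classification error at least $1/4$ on some distribution on which a network in $\Theta$ has zero loss.*

*Proof.* On the shattered sequences, the ramp loss equals the 0-1 loss. Draw sequences uniformly from them.

For (a), attach independent fair labels, so that $L_{\mathcal D}=1/2$. The supremum equals $\frac1{2m}\sum_j|Z_j|$, where $Z_j$ is the sum of the labels seen with $X_j$. With $\nu=m/N$, we have $\mathbb EZ_j^2=\nu$ and $\mathbb EZ_j^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\nu/\sqrt{1+3\nu}$, which proves (a).

For (b), fix the $N$ labels uniformly at random. A test sequence is unseen with probability at least $1/2$, and is then misclassified with probability $1/2$. ∎

The shattering families satisfy the hypotheses of Theorem 3.1(b) with $R=5\Lambda\sqrt s$. For large $T$, the worst-case number of training sequences needed for a small constant error is therefore as follows. Tildes hide logarithmic factors.

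| Regime | Learned | Training sequences |
|---|---|---|
| $\mu\le1/(4s)$, possible for $n\ge64s^2\log h$ | dictionary and thresholds | $\tilde O(nh)$, independent of $T$ |
| any $B$ with $\delta_{5s}\le1/8$, $h\ge8n$, $s\gtrsim\sqrt n\log^2n$ | one scalar | $\Theta(T)$, with $n,h,s$ fixed |
| RIP dictionaries with $n\asymp s\log h$, and $h$ polynomial in $n$ | dictionary | $\tilde\Theta(nhT)$ |

The obstruction comes from keeping the previous estimate exactly. If the side information in (3) is $az_{t-1}$ with $0\le a<1-\delta$, the proof of Theorem 3.1(b) gives $K=\sqrt{2s}/(1-\delta-a)$, which is free of $T$.

## 4 CONCLUSIONS

Up to logarithms, $n\asymp s^2$ is the threshold at which RIP dictionaries can give the $\ell_1$-$\ell_1$-RNN a GEB independent of sequence length. With fewer measurements, the true dependence is $\sqrt T$, whichever redundant RIP dictionary is used and however accurately each frame is solved. The lower bounds concern worst-case input distributions, and their constants are not optimized. The exact logarithmic factor at the threshold and the behavior under natural signal models remain open.

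---

# SUPPLEMENTARY MATERIAL

Unmarked norms are Euclidean or spectral, $\mathbf 1_i$ is the $i$-th coordinate vector, and $\xi_\pm=\max(\pm\xi,0)$.

## A PROOFS OF THE UPPER BOUNDS

**Lemma A.1.** *Let $y=\phi(u;v)$ with thresholds $\lambda_1,\lambda_2$, and $y'=\phi(u';v')$ with thresholds $\lambda_1',\lambda_2'$. Then*

$$|y-y'|\le\max\big\{|v-v'|,\ |u-u'|+|\lambda_1-\lambda_1'|+|\lambda_2-\lambda_2'|\big\}.$$

*Proof.* By symmetry, assume $y-y'>|v-v'|$. Then $y>y'$ and $y-v>y'-v'$. So both subgradients in (2) are at least their primed counterparts, and all lie in $[-1,1]$. Subtracting the two instances of (2) gives the second bound. ∎

**Proof of Theorem 3.1.** Take two trajectories with $s$-sparse hidden states, for $(\theta,x)$ and $(\theta',x')$, and let $\Delta$ be their difference. Suppose that, at all hidden states $z'$ of the second,

$$\|(W-W')z'+B^\top x_t-B'^\top x_t'\|_\infty+|\lambda_1-\lambda_1'|+|\lambda_2-\lambda_2'|\le\epsilon .$$

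Lemma A.1 gives, coordinatewise,

$$|\Delta_t^{(l)}|\le\max\big\{|\Delta_{t-1}|,\ |W\Delta_t^{(l-1)}|+\epsilon\big\}.$$

For $d=\infty$, this holds with $\Delta_t$ in place of both layer differences. All differences are $2s$-sparse.

In case (a), $\|W\Delta\|_\infty\le\frac12\|\Delta\|_\infty$, so induction gives $\|\Delta\|_\infty\le2\epsilon$ throughout. In case (b),

$$\|\Delta_t^{(l)}\|\le\|\Delta_{t-1}\|+\delta\|\Delta_t^{(l-1)}\|+\sqrt{2s}\,\epsilon,$$

so $\|\Delta_t^{(l)}\|\le(\|\Delta_{t-1}\|+\sqrt{2s}\,\epsilon)/(1-\delta)$. In both cases $\|\Delta\|\le K\epsilon$ throughout.

Comparison with the zero trajectory ($\theta'=\theta$, $x'=0$, $\epsilon=R$) shows that hidden states have norm at most $KR$. Now use the distance

$$r=\max\{\max_j\|b_j-b_j'\|,\ |\lambda_1-\lambda_1'|/R,\ |\lambda_2-\lambda_2'|/R\}.$$

On a common input, $|W_{ij}-W'_{ij}|\le2r$ allows $\epsilon=2r\sqrt sKR+3rR\le5r\sqrt sKR$. The two losses thus differ by at most $m^{-1/2}$ when $r\le r_0=\gamma/(5K^2R\sqrt{sm})$.

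The set $\Theta$ lies in the unit ball of a normed space of dimension $nh+2$, or $2$ if $B$ is fixed. It therefore contains an $r_0$-net of size at most $(1+2/r_0)^{nh+2}$, or $(1+2/r_0)^2$. Hoeffding's inequality and a union bound over the net finish the proof. ∎

**Proof of Proposition 3.2.** By (2), $y=\phi(u;v)\ne0$ implies $(u-y)\operatorname{sign}y\ge\lambda_1-\lambda_2$.

For finite $d$, assume inductively that $z$ is $s$-sparse with $\|z\|\le\sqrt6R$. Any $s$ entries of $u=Wz+B^\top x_t$ have norm at most $\frac12\sqrt6R+\sqrt{3/2}\,R=\sqrt6R$. So the next state has fewer than $s$ nonzero entries and norm at most $\sqrt6R$.

For $d=\infty$, the residual $r=x_t-Bz_t$ satisfies $B^\top r=u-z_t$. Hence $\langle r,Bz_t\rangle\ge0$ and $\|r\|\le R$. Having $s$ nonzero entries would give $s(\lambda_1-\lambda_2)^2\le\frac32R^2$, a contradiction. ∎

## B PROGRAMMING THE NETWORK THROUGH ITS INPUTS

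From now on, $\delta_{5s}\le1/8$ and $\rho=\lambda/100$.

A *program* acts on a vector $e\in\mathbb R^h$ supported on a set $O$ of *occupied* indices, with $|O|\le s$ at all times. It is a fixed list of instructions of three kinds.

- **Erase** $A\subseteq O$: set $e_A=0$ and remove $A$ from $O$.
- **Write** $i\notin O$: set $e_i=\psi((We)_i)$ and add $i$ to $O$. Here $\psi(y)$ is $y+b$, $\max(y,b)$ or $\min(y,b)$ for a constant $b$. The default is $\psi(y)=y$.
- **Block-write** $V$, disjoint from $O$: set $e_V=M(We)_V$, where $M=\sum_{0\le l<d}W_{VV}^l$, and add $V$ to $O$. A program always uses the same $V$.

A program is *linear* if every $\psi$ is the default. Scaling the initial vector and all constants $b$ by $\alpha>0$ scales all states by $\alpha$.

The first lemma is a version of the dual certificate of Candès and Tao [2005].

**Lemma B.1.** *Let $|S|\le s$ and $c\in[-2\Lambda,2\Lambda]^S$. There is a frame $x=Bw$, with $w$ $2s$-sparse and $\|x\|\le5\Lambda\sqrt s$, such that $(B^\top x)_S=c$ and $|(B^\top x)_j|\le\Lambda/2$ for $j\notin S$.*

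*Proof.* Let $\mathcal K$ be the closed set of vectors with norm at most $4\Lambda\sqrt s$ and at most $s$ nonzero entries outside $S$. Define $\Psi(w)$ to be $c+(Ww)_S$ on $S$, and the soft thresholding of $Ww$ at level $\Lambda/2$ elsewhere.

For $w\in\mathcal K$, any $2s$ entries of $Ww$ have norm at most $\Lambda\sqrt s/2$. Fewer than $s$ entries therefore exceed $\Lambda/2$ in magnitude, and $\Psi(w)\in\mathcal K$. For $w,w'\in\mathcal K$, the supports of $w,w',\Psi(w),\Psi(w')$ cover at most $5s$ indices, so $\Psi$ is a $\frac18$-contraction. At its fixed point, $B^\top Bw=w-Ww$ has the required entries, and $\|Bw\|\le\sqrt{9/8}\,\|w\|\le5\Lambda\sqrt s$. ∎

Call a network $(B',\lambda_1+\zeta,\lambda_2-\zeta)$ *nearby* if $|\zeta|\le\rho$ and $\|b_j'-b_j\|\le\rho/(10\Lambda\sqrt s)$ for all $j$. Then $\|B'_S-B_S\|\le10^{-3}$ for $|S|\le4s$, so $\delta_{4s}(B')\le1/7$.

**Lemma B.2** (Execution)**.** *Consider finitely many runs of one program, each paired with a nearby network. Assume:*

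1. *Initially $O=\{j\}$, and the network state is $e+a\mathbf 1_j\ge0$, where $a\in[0,\rho]$ is common to all runs.*
2. *At each stage, the vectors $e$ of all runs lie in the convex hull of four vectors supported on $O$, each of norm at most $\rho$.*
3. *Whenever $i$ is written, $b_i'=b_i$ and $W'_{ik}=W_{ik}$ for all occupied $k$.*

*Then one input sequence, with one frame from Lemma B.1 per instruction, makes the network state equal $e+\bar z$ after each instruction in every run. The offset $\bar z$ does not depend on the run, and all hidden states are $s$-sparse.*

*Proof.* **One frame.** Write $\lambda_1',\lambda_2'$ for the perturbed thresholds, whose sum is $\Lambda$. By (2), $\phi(\cdot\,;0)$ is soft thresholding at level $\Lambda$, and $\phi(-u;-v)=-\phi(u;v)$. For $v\ge0$,

$$\phi(u;v)=\begin{cases}v&\text{if }|u-v-\lambda_1'|\le\lambda_2',\\0&\text{if }|u+\lambda_2'|\le\lambda_1',\\u-\lambda_1'+\lambda_2'&\text{if this number lies in }[0,v].\end{cases} \tag{5}$$

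Each occupied $k$ will carry a sign $\sigma_k$, common to all runs, with $\sigma_kz_k\ge0$. Let $S$ consist of $O$ and the indices being written. Apply Lemma B.1 with

$$c_k=\begin{cases}\sigma_k\lambda_1&\text{if }k\text{ is kept},\\-\sigma_k\lambda_2&\text{if }k\text{ is erased},\\\sigma_k\Lambda+\beta_k&\text{if }k\text{ is written},\end{cases}$$

where the numbers $|\beta_k|\le3\rho$ are chosen below.

Suppose that the current hidden state $z$ and the side information are supported on $S$ and have norm at most $5\rho$. Each pre-activation differs from $(B^\top x)_k$ by at most $5\rho/7+\rho/2\le2\rho$. So the next layer leaves the indices outside $S$ at zero. By (5), it also preserves the kept indices and zeroes the erased ones. By assumption 3, a written index receives

$$\sigma_k\big(\sigma_k((Wz)_k+\beta_k)\big)_+. \tag{6}$$

**Offsets.** For a vector $y$ depending on the run, let $\operatorname{env}(y)$ be the coordinatewise maximum of $|y|$ over the runs. Assumption 2 gives $\|\operatorname{env}(Ee)\|\le2\rho\|E\|$ for every linear map $E$ on $\mathbb R^O$.

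We keep $\bar z$ supported on $O$ and maintain two bounds. Singly written indices have $|\bar z_k|\le\operatorname{env}(e)_k$, and the block-written part of $\bar z$ has norm at most $\rho$. Together with the initial offset, these give $\|\bar z\|\le4\rho$ and $\|z\|\le5\rho$. Erasing preserves both bounds.

**Single writes.** Let $y=(We)_i$ and $e_i=\psi(y)$. If $\psi$ is a minimum, take $\sigma_i=-1$ and $\bar z_i=-\max_{\rm runs}e_i$. Otherwise take $\sigma_i=1$ and $\bar z_i=-\min_{\rm runs}e_i$. Put $b_0=b$ if $\psi$ is affine, and $b_0=0$ otherwise. In every run,

$$e_i+\bar z_i=\sigma_i\big(\sigma_i(y+b_0+\bar z_i)\big)_+.$$

This is (6) with $\beta_i=b_0+\bar z_i-(W\bar z)_i$, and $|\beta_i|\le\frac98\rho+\rho+\frac12\rho\le3\rho$. Since $W_{ii}=0$, later layers repeat the same value.

**Block writes.** Let $y=(We)_V$ and $\bar y=\sum_{l\ge0}\operatorname{env}(W_{VV}^ly)$, so that $\|\bar y\|\le2\rho/7$. The map $v\mapsto\bar y+\sum_{l\ge1}|W_{VV}^lv|$ is a $\frac17$-contraction, and its fixed point $v$ has norm at most $\rho/3$. By the fixed-point equation, every partial sum $\sum_{k<l}W_{VV}^k(y+v)$ is nonnegative.

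Take all signs on $V$ positive and $\beta_V=v-(W\bar z)_V$. By (6), layer $l$ produces exactly this partial sum on $V$. It has norm at most $\rho$, and the rest of the state has norm at most $4\rho$. The frame ends with $z_V=My+Mv$, and the new offset $Mv$ has norm at most $\rho$.

**The case $d=\infty$.** In every frame above, the layers converge to the claimed state, which therefore solves (1). All solutions have the same $B'z$, hence the same $B'^\top(x-B'z)$. Outside $S$, this vector is strictly below $\Lambda$ in magnitude and the side information vanishes. So all solutions are supported on $S$, where $B'$ is injective. The solution is unique. ∎

## C FROM AN AMPLIFIER TO SHATTERING

Call $i$ and $j$ *linked* if $|W_{ij}|\ge n^{-3}$. An *amplifier at $p$* is a linear program that starts and ends with $O=\{p\}$ and multiplies $e_p$ by a number of magnitude at least $2$.

**Proposition C.1.** *Let $n\ge\max(100,s)$. Suppose that there are*

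- *an amplifier at $p$ with at most $L_0$ instructions;*
- *a closed walk of $g$ links from $p$ to $p$, along which the product of the entries of $W$ is negative;*
- *an index $\hat p$ outside the walk and linked to $p$.*

*Then the conclusion of Theorem 3.4 holds with $\tau=CgL_0^2\log n$. Moreover, let $J$ be a set of indices linked to $p$ and not used by these three objects. Then a finite set of nearby networks with $\zeta=0$ shatters $|J|(n-3)\lfloor T/\tau\rfloor$ sequences of length $T$.*

*Proof.* **Step 1: a fold.** Let $\omega=W_{\hat pp}$. Write the product along the walk as $-\kappa$, so that $n^{-3g}\le\kappa\le1/8$. Starting from $e=\xi\mathbf 1_p$, write $e_{\hat p}=\omega\xi_+$, using $\max(y,0)$ or $\min(y,0)$ according to the sign of $\omega$.

Now follow the walk, each time writing the next index and then erasing the current one. One lap maps $e_p$ to $-\kappa e_p+\beta e_{\hat p}$, where $|\beta|\le\sum_{l\ge1}8^{-l}=1/7$. Make $k$ laps, and erase $\hat p$ either just before or just after the last write. With $\beta_*=\beta/(1+\kappa)$, the result at $p$ is

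$$(-\kappa)^k(\xi-\beta_*\omega\xi_+)+\beta'\omega\xi_+,\qquad\beta'\in\{\beta_*-\omega,\ \beta_*\}.$$

Choose the option with $|\beta'|\ge|\omega|/2$. Among the two smallest $k$ with $\kappa^k\le\omega^2/8$, choose the one for which $(-\kappa)^k$ and $\beta'\omega$ have opposite signs. Then $k=O(\log n)$. The slopes on $\xi<0$ and on $\xi>0$ have opposite signs, and both have magnitude at least $\kappa^2\omega^2/8$.

**Step 2: a tent map.** Append $O(g\log n)$ copies of the amplifier, and add a constant to the last write of $p$. This gives a program of length at most $L=O(gL_0\log n)$ that computes

$$f(\xi)=\pm(A\xi_++A'\xi_--2),\qquad A,A'\ge3.$$

We take $L\ge\max(4,\log n)$. The disjoint intervals $I_+=[1/A,3/A]$ and $I_-=[-3/A',-1/A']$ lie in $[-1,1]$, and $f$ maps each onto $[-1,1]$.

Put $N=\lfloor T/\tau\rfloor$, and assume $N\ge1$. Taking successive preimages, for every sign vector $(\sigma_0,\dots,\sigma_{N-1})$ we find a *seed* $\xi$ with $f^k(\xi)\in I_{\sigma_k}$ for all $k<N$. Fix one seed for each sign vector.

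**Step 3: reading a sign.** Let $\xi_0=1/\max(A,A')$. Starting from $\xi\mathbf 1_p$, write $e_{\hat p}=\omega\max(\xi,-\xi_0)$ and erase $p$. Then write $p$ with $\psi(y)=\min(y,\omega^2\xi_0)$ and erase $\hat p$. This *clip* maps $I_\pm$ to $\pm\omega^2\xi_0$.

All constants $b$ used so far have magnitude at most $2$. Hence, for $|\xi|\le1$, all states during $f$ or the clip have norm at most $4^L$. In particular, $\xi_0\ge1/(4^L+2)$. Scale everything by

$$\alpha=\rho\,4^{-L}n^{-6}.$$

For $k<N$, program number $k$ applies $f$ exactly $k$ times and then the clip. It then repeats the amplifier, stopping at the first instruction after which $\|e\|\ge\rho/2$. A linear instruction at most doubles the norm, so the norm stays at most $\rho$. The last phase needs $O(L)$ repetitions. Started from $\alpha\xi\mathbf 1_p$ with $\xi$ a seed, the program ends in $\sigma_ke^*$. Here $e^*$ is a fixed vector with $\|e^*\|\ge\rho/2$.

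Within $f$ or the clip, each state is a continuous piecewise affine function of the entering value in $[-\alpha,\alpha]$, with at most two breakpoints. In the last phase there are only two states. So assumption 2 of Lemma B.2 holds.

Every index occupied at the end was written at or after the clip's last write. Its offset is determined by the two opposite trajectories, both of which occur among the seeds. The final offset $\bar z$ is therefore the same for all $k$, and $z^\pm=\bar z\pm e^*$ have the required gap.

**Step 4: loading the seed from $\zeta$.** Take $B'=B$ and $\zeta=-\alpha\xi/2$. Feed the frames $(\Lambda+2\alpha)b_p$ and $(\lambda_1-\lambda_2+\alpha)b_p$. As in Lemma B.2, all indices other than $p$ stay at zero, at every depth. The first frame gives $z_p=2\alpha$. By the third case of (5), the second gives $z_p=\alpha-2\zeta=\alpha\xi+\alpha$.

Lemma B.2 now executes program $k$. The total length is at most $NL+O(LL_0)\le T$, and we pad at the beginning with zero frames. These $N$ sequences are shattered by a finite subset of (4).

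**Step 5: loading seeds from the dictionary.** For $j\in J$, write $b_j=\langle b_j,b_p\rangle b_p+\chi v_0$, where $v_0\perp b_p$ is a unit vector and $\chi\ge0.99$. Extend $b_p,v_0$ to an orthonormal basis by $v_1,\dots,v_{n-2}$.

Given seeds $\xi_{j1},\dots,\xi_{j,n-3}$, put $t_i=4\alpha\xi_{ji}/(\Lambda W_{pj})$ and $t_*=4\alpha n^4/\Lambda$. Choose $t_{n-2}$ so that $\sum_{i=1}^{n-2}t_i^2=t_*^2$, and set

$$b_j'=b_j+\Big(\sqrt{\chi^2-t_*^2}-\chi\Big)v_0+\sum_{i=1}^{n-2}t_iv_i .$$

This is a unit vector within $2t_*\le\rho/(10\Lambda\sqrt s)$ of $b_j$. Its inner product with $b_p$ is unchanged, and $\langle b_j',b_j\rangle$ does not depend on the seeds. Leave all columns outside $J$ unchanged.

To load $\xi_{ji}$, put $a=\alpha/|W_{pj}|\le\rho$ and feed the frame

$$x=\frac{\Lambda+a}{\langle b_j',b_j\rangle}\,b_j+\frac\Lambda4v_i ,$$

which does not depend on the seeds. It satisfies $\|x\|\le3\Lambda$ and $|b_l^\top x|\le\Lambda/2$ for $l\ne j$. So only index $j$ becomes active, with value $a+\alpha\xi_{ji}/W_{pj}\ge0$.

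Writing $p$ and erasing $j$ gives the program state $\alpha\xi_{ji}\mathbf 1_p$. Continue with program $k$. All assumptions of Lemma B.2 hold, and the outputs are the same $z^\pm$. The seeds can be chosen independently, so the sequences indexed by $(j,i,k)$ are shattered. ∎

Both of our amplifiers rest on the following step. It is related to the role of absolute values in asynchronous iterations [Chazan and Miranker, 1969], although no delayed values are available here.

**Lemma C.2** (Selection)**.** *Let $A\subseteq O$, $i\notin O$ and $|O|<s$. For any given state $e$, three linear instructions erase $A$ and write at $i$ a value of magnitude at least $\frac12\sum_{j\in A}|W_{ij}e_j|$.*

*Proof.* Erase either the $j\in A$ with $W_{ij}e_j<0$ or those with $W_{ij}e_j>0$. Then write $i$ and erase the rest of $A$. The two possible values differ by $\sum_{j\in A}|W_{ij}e_j|$, whatever the other occupied indices contribute. One of them has at least half this magnitude. ∎

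We make these choices for the initial state $\mathbf 1_p$. By linearity, the resulting program works for all its multiples.

## D PROOF OF THEOREM 3.4

Since $h>n$ and $\delta_{5s}<1$, we have $n\ge5s\ge2000$. We first find a set $H$ in which to store values and a set $Q$ through which to route them. The proof uses a barycentric spanner [Awerbuch and Kleinberg, 2008] and ball growing [Awerbuch, 1985].

**Lemma D.1.** *There are disjoint nonempty index sets $H,Q$ and a root $o\in Q$ such that:*

1. *Each index of $Q$ is joined to $o$ by at most $2q$ links inside $Q$, and each index of $H$ is linked to an index of $Q$.*
2. *For each $s$-sparse $e$ supported on $H$, some $i\in Q$ has $|(We)_i|\ge n^{-3}\|e\|_1$.*
3. *Each $i\in H$ has at least $s$ strong neighbors in $H$, meaning indices $j$ with $|W_{ij}|\ge1/(6\sqrt n)$.*

*Proof.* **A spanning set.** Let $I$ index a basis of the column space that has maximal volume among bases made of columns. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Expanding one factor of $\langle Be,Be\rangle$ in this basis gives, for $e$ supported outside $I$,

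$$\|Be\|^2\le n\|e\|_1\max_{i\in I}|(We)_i|. \tag{7}$$

In particular, for $j\notin I$, the set $N(j)$ of indices in $I$ linked to $j$ is nonempty.

**A crowded ball.** Start with $I_1=I$. At each stage let $J_1=\{j\notin I:N(j)\subseteq I_1\}$. Call two elements of $I_1$ adjacent if they lie in a common $N(j)$ with $j\in J_1$. Pick $o\in I_1$, and let $\Gamma_a$ be the ball of radius $a$ around it. Since $|\Gamma_q|\le n$, some $0\le a<q$ has $|\Gamma_{a+1}|\le n^{1/q}|\Gamma_a|$.

Every $j\in J_1$ for which $N(j)$ meets $\Gamma_a$ has $N(j)\subseteq\Gamma_{a+1}$. If there are at least $3n^{1/q}|\Gamma_a|$ such $j$, stop. Otherwise delete $\Gamma_a$ from $I_1$ and repeat. Exhausting $I_1$ would give $h-n<3n^{1+1/q}$, contrary to the hypothesis.

So we stop with a ball $I'=\Gamma_{a+1}$ of some size $\nu\le n$, and at least $3\nu$ indices $j\notin I$ with $N(j)\subseteq I'$. For each $i\in I'\setminus\{o\}$, choose a connector $j\in J_1$ linked to $i$ and to an element one step closer to $o$. Let $Q$ consist of $I'$ and the connectors. Let $H_0$ consist of $2\nu$ non-connectors $j\notin I$ with $N(j)\subseteq I'$. Property 1 holds for every $H\subseteq H_0$.

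**Property 2.** Let $e$ be supported on $H_0$. Then $|(We)_i|\le n^{-3}\|e\|_1$ for $i\in I\setminus I'$. If this bound also holds on $I'$, then (7) and $\|e\|_1^2\le2n\|e\|^2$ give

$$\|Be\|^2\le\tfrac14\|e\|^2. \tag{8}$$

For nonzero $s$-sparse $e$, this contradicts the RIP.

**Property 3.** The vectors supported on $H_0$ with $(We)_{I'}=0$ form a space of dimension at least $\nu$. On it, (8) gives $e^\top We\ge\frac34\|e\|^2$. So $W_{H_0H_0}$ has $\nu$ eigenvalues of size at least $3/4$, and its squared Frobenius norm is at least $9\nu/16$.

Repeatedly delete an index whose row in the remaining principal submatrix has squared norm below $1/8$. Deleting all $2\nu$ indices would remove less than $\nu/2$ from the squared Frobenius norm, so a nonempty set $H$ remains.

In a row of $W_{HH}$, the entries below $1/(6\sqrt n)$ in magnitude contribute at most $1/18$ to the squared norm. By the RIP, any $s$ entries contribute at most $1/64$. As $1/18+1/64<1/8$, property 3 follows. ∎

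Next we amplify, by the usual depth-first pebbling of a tree. Put

$$k=\lceil12n^{1/2+1/q}\rceil,\qquad a_l=(2n^3)^{-(4q+2)}\,n^{l/q}.$$

**Lemma D.2.** *Let $e$ be a state with $O\subseteq H$, $\|e\|_1\ge1$ and $|O|+lk+2\le s$. Let $i\in H\setminus O$. A linear program of length at most $(12q+6)k^l-2$ leaves $e_O$ unchanged and ends with occupied set $O\cup\{i\}$ and $|e_i|\ge a_l$.*

*Proof.* For $l=0$, property 2 lets us write a value of magnitude at least $n^{-3}$ somewhere in $Q$. By property 1, a simple path of at most $4q+1$ links leads from there to $i$, staying in $Q$ until its last step. Move along it by Lemma C.2, with $A$ the current index. Each move keeps at least a fraction $1/(2n^3)$ of the magnitude. This uses at most $12q+4$ instructions and two extra indices at a time.

For level $l+1$, property 3 gives $k$ strong neighbors of $i$ in $H\setminus O$. Write them one after another by the level-$l$ statement. Its hypotheses persist, because the occupied set stays in $H$ between calls, grows by at most $k$, and retains $e_O$. Lemma C.2 then erases these neighbors and writes at $i$ a value of magnitude at least $ka_l/(12\sqrt n)\ge a_{l+1}$. The length is at most $k((12q+6)k^l-2)+3\le(12q+6)k^{l+1}-2$. ∎

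**The amplifier.** Take $l=25q^2$. Then $lk+3\le s$ and $a_l\ge n^{25q-4(4q+2)}\ge2$. Starting from $\mathbf 1_p$, for any $p\in H$, use Lemma D.2 to write another index of $H$, and erase $p$. Use it again to write $p$, and erase the other index. This is an amplifier at $p$ of length at most $2(12q+6)k^l\le n^{26q^2}$.

**The negative walk.** For each $i\in H$, fix a path of at most $2q+1$ links from $o$ to $i$, inside $Q$ except at its end. Let $\sigma_i$ be the sign of the product of $W$ along it. Since $W\preceq I$,

$$\sum_{i,j\in H}\sigma_i\sigma_jW_{ij}\le|H|.$$

If every linked pair contributed positively, property 3 would make the sum at least $|H|\big(s/(6\sqrt n)-2n^{-2}\big)>|H|$. So some linked $p,p'\in H$ have $\sigma_p\sigma_{p'}W_{pp'}<0$.

The walk from $p$ to $o$ to $p'$ to $p$ has negative product and at most $4q+3$ links. It meets $H$ only in $p$ and $p'$. Let $\hat p\in H\setminus\{p'\}$ be a strong neighbor of $p$. Proposition C.1 now proves the theorem, with $\tau\le n^{Cq^2}$. ∎

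## E PROOF OF THEOREM 3.5

We may assume that $n$ is large. Fix disjoint index sets $V_0$ and $V$, of sizes $k_0=\lceil C_1(n/s)^2\log n\rceil$ and $k=\lfloor s/2\rfloor$, where $C_1$ is a large absolute constant. Taking $C$ large relative to $C_1$ makes $k_0/k$ as small as needed. The following events hold together with probability $1-O(n^{-1/2})$.

**(i) RIP.** We have $\delta_{5s}\le1/8$, by Section 2.2.

**(ii) All pairs in $V_0$ are linked.** A coordinate of a uniform unit vector has density at most $\sqrt n/2$. So each pair fails with probability at most $n^{-5/2}$, and there are at most $n^2$ pairs.

**(iii) Some triangle in $V_0$ has negative product.** This means $\langle b_1,b_2\rangle\langle b_2,b_3\rangle\langle b_3,b_1\rangle>0$ for its three columns. Given $b_1,b_2$, this has probability $1-\vartheta/\pi\ge1/2$, where $\vartheta$ is the acute angle between their lines. Disjoint triangles are independent. Let $p$ be a vertex of the first such triangle, and let $\hat p\in V_0$ lie outside it.

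**(iv) Many other columns are linked to $p$.** By Markov's inequality, the set $J$ of indices outside $V_0\cup V$ linked to $p$ has $|J|\ge(h-s)/2$. Hence $|J|(n-3)\ge nh/3$.

**(v) Concentration.** For all unit vectors $v,v'$ in the span of the columns indexed by $V_0$,

$$\sum_{j\in V}\langle b_j,v\rangle^2\le\frac{2k}n,\qquad\sum_{j\in V}|\langle b_j,v\rangle\langle b_j,v'\rangle|\ge\frac k{2n}. \tag{9}$$

To see this, condition on the columns in $V_0$. The variables $n|\langle b_j,v\rangle\langle b_j,v'\rangle|$ are independent, with subexponential norm $O(1)$. Their mean equals that of the absolute product of two standard Gaussians with correlation $r=\langle v,v'\rangle$, namely

$$\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\in[2/\pi,1].$$

Take a $0.01$-net of the unit sphere of the span, of size at most $201^{k_0}$. Bernstein's inequality gives (9) on the net, with right sides $1.5k/n$ and $0.6k/n$, except with probability $e^{-\Omega(k)}$. The first bound extends to the sphere at the cost of a factor $0.99^{-2}$. It makes the second sum $2k/n$-Lipschitz in each argument, so the second bound extends too.

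**The amplifier.** Let $O\subseteq V_0$ and $i\in V_0\setminus O$. Block-write $V$, which places $My$ there, with $y=-B_V^\top Be$. Since $\|M-I\|\le1/7$, (9) and the Cauchy–Schwarz inequality give

$$\sum_{j\in V}|W_{ij}(My)_j|\ge\Big(\frac12-\frac27\Big)\frac kn\|Be\|\ge\frac k{6n}\|e\|.$$

Lemma C.2 erases $V$ and writes at $i$ a value of magnitude at least $k\|e\|/(12n)$. These four instructions multiply $\|e\|^2$ by at least $1+(k/(12n))^2$.

Start from $\mathbf 1_p$ and fill $V_0$ in this way. For large $C_1$, the norm reaches $n^5$, so some $i\ne p$ has $|e_i|\ge n^4$. Erase all other indices, write $p$, and erase $i$. By (ii), $|e_p|\ge n$.

This is an amplifier of length $O(k_0)$ that occupies at most $k_0+k\le s$ indices. Proposition C.1, with $g=3$, gives both parts of the theorem with $\tau=O(k_0^2\log n)=O((n/s)^4\log^3n)$. ∎
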